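# Linear Regret Transfer in Complementary-Label Learning via Weighted Order-Preserving Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

In complementary-label learning (CLL), a training instance is annotated only with one of the $K$ classes that it is not in. Liu et al. (2023) proved that order-preserving losses give non-negative, classifier-consistent risks for CLL, with or without adaptive weights. Their regret transfer bound has a square root and covers only the unweighted cross-entropy. We prove transfer bounds for weighted risks and show that weighting can remove the square root. For cross-entropy weighted by the $q$-th power of the softmax, the transfer is linear in the window

$$\frac{1+o(1)}{K\ln K}<q<1-\frac{\ln 2+o(1)}{\ln K},$$

and its exponent is exactly $1/2$ outside this window. For fixed $q\in(0,1)$ and five order-preserving losses, we determine the optimal linear constant asymptotically in $K$. The resulting excess-risk rate is $n^{-1/2}$ instead of $n^{-1/4}$. A normalized weight also removes the identifiability assumption: the model need only contain a Bayes classifier. For $K\ge3$, no non-negative convex Lipschitz loss has this property.

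## 1 Introduction

Complementary labels are a weak form of supervision in which an annotator rules out a class (Ishida et al., 2017). The classification risk can be estimated from them without bias (Ishida et al., 2019), but the estimate may be unbounded below. This has motivated non-negative or corrected objectives (Chou et al., 2020; Gao and Zhang, 2021; Yoshida et al., 2021; Lin and Lin, 2023; Wang et al., 2024).

Liu et al. (2023) applied an order-preserving loss to the negated scores and multiplied it by a score-dependent weight. They proved consistency for weights bounded away from zero, and found experimentally that weighting helps considerably. Their theory gives no regret transfer bound for a weighted risk. It also does not cover the power weights in their experiments, which are not bounded away from zero.

This paper strengthens their guarantees in three ways.

- **General weights.** Consistency holds without a lower bound on the weight, and every regular weight admits a square-root transfer bound. Without weights, the factor $\sqrt2(K-1)$ improves to $\sqrt{4K-6}$, which is asymptotically optimal.
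- **Linear transfer.** For every $K\ge2$, an explicit weight makes the transfer linear. For power weights, we locate both transitions between linear and square-root transfer and find the optimal constant. These are our main results.
- **Restricted models.** For every $K\ge3$, a weighted order-preserving loss has linear transfer within every scale-closed model that contains a Bayes classifier without ties. Non-negative convex Lipschitz losses can fail even on linearly separable data.

Section 2 fixes notation and reviews earlier bounds. Section 3 treats general weights, Section 4 establishes linear transfer, and Section 5 gives the statistical consequences. Longer proofs are in the appendices.

## 2 Preliminaries

We first describe the learning problem and then recall the known guarantees.

### 2.1 Problem Formulations

**Ordinary classification.** Let $\eta(x)$ be the vector of class probabilities. A score function $g:\mathcal X\to\mathbb R^K$ predicts the smallest index of a largest coordinate of $g(x)$. Write $R^*$ for the Bayes error and $\Delta_{01}(g)$ for the error of $g$ minus $R^*$.

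**Complementary labels.** The learner observes $\bar y$, drawn uniformly from the classes other than the true one. Thus $\bar p(j\mid x)=c_j/(K-1)$, where $c_j=1-\eta_j(x)$. For continuous losses $L_j:\mathbb R^K\to\mathbb R_+$, let $\bar R(g)=\mathbb E L_{\bar y}(g(x))$. Let $\bar\Delta(g)$ be its excess over the infimum among measurable functions. Define

$$r_\eta(u)=\sum_jc_jL_j(u),\qquad \operatorname{reg}_\eta(u)=r_\eta(u)-\inf r_\eta .$$

If $a$ is the predicted class and $b$ is a mode of $\eta$, put $\delta=\eta_b-\eta_a$. Then

$$\Delta_{01}(g)=\mathbb E\,\delta,\qquad (K-1)\bar\Delta(g)=\mathbb E\operatorname{reg}_{\eta(x)}(g(x)).$$

A loss has *transfer exponent* $\theta$ if $\Delta_{01}\le C\bar\Delta^\theta$ for all distributions and all $g$, with $C$ depending only on the loss and $K$. The transfer is *linear* if $\theta=1$.

**Order-preserving losses.** Let $s=s(u)$ be the softmax of $u$, let $\sigma=s(-u)$, and let $\lambda=\ln K$. Table 1 lists order-preserving losses (Zhang, 2004) evaluated at $-u$. The first four are those in Theorem 4.1 of Liu et al. (2023). The fifth appears, up to a constant factor, in their experiments.

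*Table 1: Base losses. The scale $\Lambda$ is used in Theorem 4.3.*

| Loss | $\ell_j(u)$ | $\Lambda$ |
|---|---|---|
| Cross-entropy (CE) | $-\ln\sigma_j$ | $(1+1/q)\ln K$ |
| Focal, $\gamma\ge0$ | $-(1-\sigma_j)^\gamma\ln\sigma_j$ | $(1+1/q)\ln K$ |
| One-versus-all logistic (OvA) | $u_j+\sum_i\ln(1+e^{-u_i})$ | $(1+1/q)\ln K$ |
| Pairwise logistic | $\sum_{i\ne j}\ln(1+e^{u_j-u_i})$ | $(K\ln K)/q$ |
| Generalized CE (GCE), $0<\alpha<1$ | $1-\sigma_j^\alpha$ | $1$ |

### 2.2 Existing Guarantees

Liu et al. (2023) prove consistency of $L_j=w_j\ell_j$ for symmetric, differentiable weights $w_j\ge\epsilon>0$ that increase in $u_j$ and decrease in the other scores. We take this direction of monotonicity from their displayed inequalities. For unweighted CE, they prove

$$\Delta_{01}\le\sqrt2(K-1)\sqrt{\bar\Delta}.\tag{2.1}$$

They deduce the rate $n^{-1/4}$ under *identifiability*, which means that the model achieves the unrestricted infimum of $\bar R$.

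Square-root transfer is unavoidable for smooth, locally strongly convex losses, whereas polyhedral losses have linear transfer (Frongillo and Waggoner, 2021). Cao et al. (2025) and Mohri and Zhong (2026) construct smooth convex losses with linear transfer. Proposition 5.3 below shows a limitation of non-negative convex Lipschitz losses in CLL, whatever their transfer bound.

The non-convex mean absolute error (MAE) also has linear transfer (Mao et al., 2023). Its complementary form is $L_j=s_j$ (Feng et al., 2020), and its optimal constant is $K(K-1)$. Indeed, $\operatorname{reg}_\eta(u)\ge\delta s_a\ge\delta/K$, with equality when $u=0$ and $\eta$ is uniform off $a$. For losses with the same range $[0,1]$, Theorems 4.3 and 5.2 give constants of order $K$.

## 3 Regret Transfer for Weighted Order-Preserving Losses

This section makes the consistency theorem quantitative and gives the criteria used in Section 4.

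### 3.1 Risk Formulation and Consistency Analysis

**Definition 3.1.** A weight $w:\mathbb R^K\to(0,\infty)^K$ is *admissible* if it is differentiable, commutes with permutations, and satisfies $w_i(u)\ge w_j(u)$ whenever $u_i\ge u_j$. It is *regular* if, in addition, it is $C^2$, is unchanged by adding a constant to all scores, and satisfies $\inf_u\max_jw_j(u)>0$.

Every weight allowed by Theorem 4.1 of Liu et al. (2023) is admissible. All weights in their experiments are regular.

**Theorem 3.1.** Let $L_j=w_j\ell_j$, where $\ell$ is one of the first four losses in Table 1 and $w$ is admissible. Let $U=\mathbb R^K$ for OvA and $U=\mathbf 1^\perp$ otherwise.

(i) Every minimizer $u$ of $r_\eta$ satisfies $u_b>u_a$ whenever $\eta_b>\eta_a$.

If $w$ is regular, the following also hold.

(ii) The loss has transfer exponent $1/2$.

(iii) If no minimizer of any $r_\eta$ has a tie for its largest score, the transfer is linear.

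(iv) Suppose that, for uniform $\eta$, the minimizer on $U$ is unique and has a positive definite Hessian on $U$. Then no exponent above $1/2$ is possible.

*Proof.* We refine the swapping argument of Zhang (2004) and Liu et al. (2023). For $v_a=v_b$, put $u(\tau)=v+\tau(e_a-e_b)$ and $\delta=\eta_b-\eta_a$. Symmetry gives

$$r_\eta(u(\tau))=E(\tau)+\tfrac\delta2D(\tau),\qquad D(\tau)=(L_a-L_b)(u(\tau)),$$

where $E$ is even and $D$ is odd. For each base loss, $\ell_a-\ell_b$ is positive when $\tau>0$ and has positive derivative at $0$. Admissibility therefore gives $D(\tau)>0$ for $\tau>0$ and $D'(0)>0$. Replacing $\tau$ by $-\tau$ yields

$$\operatorname{reg}_\eta(u)\ge\delta\,(L_a(u)-L_b(u)).\tag{3.1}$$

(i) Let $\delta>0$. Inequality (3.1) excludes $u_a>u_b$. At a tie, the derivative along $u(\tau)$ is $\delta D'(0)/2\ne0$.

(ii) We may assume $u\in U$. Let $a$ be the prediction and $b\ne a$ a mode, so that $c_a\ge1/2$. If $\operatorname{reg}_\eta(u)>1$, it exceeds both $\delta$ and $\delta^2$.

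Otherwise $L_a(u)\le2+2(K-1)L_1(0)$. The weight $w_a$ is bounded below, and the base loss at the top coordinate tends to infinity as $\|u\|\to\infty$ in $U$. Hence $\|u\|\le T$ for some fixed $T\ge1$.

By compactness, there are constants $0<\mu\le H$ such that $D(\tau)\ge2\mu\tau$ and $E''(\tau)\le H$ for all $\eta$, $\|v\|\le T$ and $0\le\tau\le T$. Write $u=u(\tau_0)$ and set $\tau_*=\mu\delta/H$. If $\tau_0\ge\tau_*$, then (3.1) gives regret at least $2\mu^2\delta^2/H$. If $\tau_0<\tau_*$, then $E'(0)=0$ gives

$$r_\eta(u)-r_\eta(u(-\tau_*))\ge\mu\delta\tau_*-\tfrac12H\tau_*^2=\frac{\mu^2\delta^2}{2H}.$$

Jensen's inequality proves (ii).

(iii) Fix $a\ne b$ and consider the compact set where $u\in U$, $\|u\|\le T$, $u_a=\max u$ and $\eta_b=\max\eta$. On this set, $\operatorname{reg}_\eta(u)+L_a(u)-L_b(u)$ is lower semicontinuous. It could vanish only at a minimizer with a top tie, so it is at least some $2\kappa>0$. Thus either the regret is at least $\kappa$, or (3.1) makes it at least $\kappa\delta$.

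(iv) Let $\eta^0$ be uniform and let $u^0$ be its minimizer. By uniqueness, all coordinates of $u^0$ agree. Let $a$ be its prediction, choose $b\neq a$, and put $\eta=\eta^0+\frac\delta2(e_b-e_a)$. Then $r_\eta=r_{\eta^0}+\frac\delta2(L_a-L_b)$.

For small $\delta$, the set $\{u\in U:r_\eta(u)\le r_\eta(u^0)\}$ lies in a fixed compact set. There, for suitable $\mu,H>0$,

$$r_{\eta^0}(u)-r_{\eta^0}(u^0)\ge\mu\|u-u^0\|^2,\qquad |L_a(u)-L_b(u)|\le H\|u-u^0\|.$$

Hence $\operatorname{reg}_\eta(u^0)\le H^2\delta^2/(16\mu)$, while the classification regret is $\delta$. ∎

### 3.2 Regret Transfer Bound without Weights

An elementary refinement of (2.1) gives the correct baseline for weighting.

**Proposition 3.2.** For unweighted CE, $\Delta_{01}\le\sqrt{(4K-6)\bar\Delta}$. The number $4K-6$ cannot be replaced by $4K-8$.

*Proof.* The pointwise excess risk is $\mathrm{KL}(\bar p\|\sigma)$. We have $\sigma_a\le\sigma_b$ and $\bar p_a-\bar p_b=\delta/(K-1)$. Also $\eta_a+\eta_b\ge1/(K-1)$, so $\bar p_a+\bar p_b\le(2K-3)/(K-1)^2$. The chain rule and Pinsker's inequality, conditional on $\{a,b\}$, give

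$$\mathrm{KL}(\bar p\|\sigma)\ge\frac{(\bar p_a-\bar p_b)^2}{2(\bar p_a+\bar p_b)}\ge\frac{\delta^2}{4K-6}.$$

Now apply Jensen's inequality. For $u=0$ and $\eta$ as in the proof of Theorem 3.1(iv), $\delta^2/\mathrm{KL}$ tends to $4(K-1)^2/K>4K-8$ as $\delta\to0$. ∎

## 4 Linear Regret Transfer via Weighting

By Theorem 3.1(iii), it suffices to make a tie at the top suboptimal even when two classes are equally likely. Concave powers of the softmax can do this, because splitting softmax mass between two classes increases their total weight.

### 4.1 A Tie-Breaking Weighting Strategy

Consider CE with $w_j=s_j(\beta u)^q$, where $\beta>0$ and $q\ge0$. Suppose $u_1=u_2$ and $c_1=c_2$. Add $\beta^{-1}\ln(1+\tau)$ to $u_1$ and $\beta^{-1}\ln(1-\tau)$ to $u_2$.

This multiplies $w_1,w_2$ by $(1\pm\tau)^q$ and fixes the other weights. In $\ell_j=u_j+\ln\sum_ie^{-u_i}$, the logarithm increases by $\sigma_1(1+\beta)\beta^{-2}\tau^2+O(\tau^4)$. Therefore $r_\eta$ changes by $Q\tau^2+O(\tau^4)$, where

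$$Q=\frac{1+\beta}{\beta^2}\,\sigma_1\sum_jc_jw_j-c_1w_1\Big[q(1-q)\ell_1+\frac{1-2q}{\beta}\Big].\tag{4.1}$$

If a minimizer has $u_1=u_2=\max u$, Theorem 3.1(i) forces $\eta_1=\eta_2$. At such a point,

$$c_1=c_2\ge\tfrac12,\qquad \sum_jc_jw_j\le(K-1)w_1,\qquad \sigma_1=e^{-\ell_1}\le\frac1K.\tag{4.2}$$

**Proposition 4.1.** For every $K\ge2$ and $0\le\epsilon\le1/(10\sqrt K)$, CE with weight $\sqrt{s_j(8u)}+\epsilon$ has linear transfer.

*Proof.* Suppose a minimizer has a top tie. Use (4.1), (4.2) and $\ln K\ge2\ln2\,(K-1)/K$. The square-root part of the weight contributes at most

$$\sqrt{s_1(8u)}\;\frac{K-1}{K}\Big(\frac9{64}-\frac{\ln2}{4}\Big)\le-\frac{0.016}{\sqrt K}$$

to the coefficient of $\tau^2$. By (4.1) with $q=0$, the constant part contributes at most $9\epsilon/64<0.015/\sqrt K$. The total is negative, which contradicts minimality. Apply Theorem 3.1(iii). ∎

For $\epsilon>0$, this weight satisfies all the hypotheses of Liu et al. (2023).

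### 4.2 Exact Transfer of the Power Weights

We now take $w_j=s_j(u)^q$, the family used in their Section 6.3.

**Theorem 4.2.** (Transfer exponent) For every $\xi\in(0,1/2)$ there is $K_\xi$ such that the following hold for $K\ge K_\xi$ and $L_j=-s_j^q\ln\sigma_j$.

(a) The transfer is linear if
$$\frac{1+\xi}{K\ln K}\le q\le1-\frac{\ln2+\xi}{\ln K}.$$

(b) The best transfer exponent is exactly $1/2$ if
$$0\le q\le\frac{1-\xi}{K\ln K}\qquad\text{or}\qquad q\ge1-\frac{\ln2-\xi}{\ln K}.$$

Moreover, $q=1/4$ gives linear transfer for every $K\ge24$.

The proof is in Appendix A. To state the optimal constant, define for $0<q<1$

$$\kappa_q=\min_{k=2,3,\dots}\big[(k-2)(k^{1-q}-1)+k^{-q}\big]\in(0,2^{-q}].$$

For $q\le1/2$, the terms with $k\ge3$ are at least $(k+1)/\sqrt k-1\ge1$, so $\kappa_q=2^{-q}$.

**Theorem 4.3.** (Optimal constant) Fix $q\in(0,1)$ and any base loss in Table 1, with its parameter fixed. For all large $K$, the loss $L_j=s_j^q\ell_j$ has linear transfer. The least $C_K$ for which $\Delta_{01}\le C_K\bar\Delta$ always holds satisfies

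$$C_K=(1+o(1))\frac{K}{\kappa_q\Lambda}\qquad(K\to\infty).$$

The proof is in Appendix B. For example, CE with $q=1/2$ has $C_K\sim\sqrt2K/(3\ln K)$.

Power-weighted CE still recovers the class probabilities. Its Jacobian $J_{ji}=\partial L_j/\partial u_i$ has negative off-diagonal entries and zero row sums, so $-J$ generates an irreducible Markov chain. At a minimizer, $c^\top J=0$. Thus $c/(K-1)$ is the unique stationary distribution of that chain, and the minimizer determines $\eta$.

## 5 Estimation Error Analysis

Let $\hat g$ minimize the empirical complementary risk of $n$ independent examples over a model $\mathcal G$ with $\|g\|_\infty\le C_g$. Let $\mathfrak R_n(\mathcal G_y)$ be the Rademacher complexity of its $y$-th coordinate.

We use Theorem 5.1 of Liu et al. (2023), whose proof needs only boundedness and Lipschitz continuity. If $0\le L_j\le H$ and each $L_j$ is $\rho$-Lipschitz in the Euclidean norm on $[-C_g,C_g]^K$, then with probability at least $1-\nu$,

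$$\bar R(\hat g)-\inf_{\mathcal G}\bar R\le4\sqrt2\rho\sum_y\mathfrak R_n(\mathcal G_y)+4H\sqrt{\frac{\ln(2/\nu)}{2n}}.\tag{5.1}$$

Put $\varepsilon_n=\sum_y\mathfrak R_n(\mathcal G_y)+\sqrt{\ln(2/\nu)/n}$.

**Corollary 5.1.** Fix $q\in(0,1)$ and let $K$ be large enough. If the model is identifiable for power-weighted CE, then with probability at least $1-\nu$,

$$\Delta_{01}(\hat g)\le C_q\,K\Big(1+\frac{C_g}{\ln K}\Big)\varepsilon_n,$$

where $C_q$ depends only on $q$.

*Proof.* Use (5.1) with $H=2C_g+\ln K$ and $\rho=\sqrt2(1+H)$, followed by Theorem 4.3. ∎

When $\mathfrak R_n=O(n^{-1/2})$, the rate is $n^{-1/2}$. Identifiability depends on the loss, however, and here the optimal scores jump across the Bayes boundary. We therefore give a second result that does not assume it. It is a form of consistency for restricted models (Long and Servedio, 2013), proved by a domination argument like that for ramp losses (McAllester and Keshet, 2011).

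**Theorem 5.2.** Let $K\ge3$ and $2/3\le\alpha<1$. Weight GCE by $w_j=(s_j/\max_is_i)^\alpha$, and put $A_K=(K-1)/(1-K^{-\alpha})$.

(a) Suppose a model $\mathcal G$ is closed under positive scaling and contains a Bayes classifier whose top score is almost surely unique. Then every $g$ satisfies
$$\Delta_{01}(g)\le A_K\big(\bar R(g)-\inf_{\mathcal G}\bar R\big).$$

(b) Suppose instead that $\mathcal G$ is bounded and contains a Bayes classifier whose top score almost surely exceeds the others by at least $\mu>0$. Then with probability at least $1-\nu$,
$$\Delta_{01}(\hat g)\le A_K(16\varepsilon_n+e^{-\alpha\mu}).$$

(c) This loss takes values in $[0,1]$. No loss with values in $[0,1]$ has a linear transfer constant below $K-1$.

*Proof.* Let $a$ be the prediction and $h_j=e^{u_j-u_a}$. Then $L_j=h_j^\alpha-\sigma_a^\alpha\in[0,1]$, and each of the two terms is $\sqrt2$-Lipschitz in $u$. Since $\sigma_a^{-1}\ge\sum_{j\ne a}h_j^{-1}$, Jensen's inequality gives

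$$\sigma_a^\alpha\le(K-1)^{-1-\alpha}\sum_{j\ne a}h_j^\alpha\le\frac1K\sum_{j\ne a}h_j^\alpha .$$

Thus $\sum_jL_j\ge1$. Also $L_a\ge1-K^{-\alpha}$, so $r_\eta(u)\ge c_b+(1-K^{-\alpha})\delta$. Taking expectations,

$$\Delta_{01}(g)\le A_K\Big(\bar R(g)-\frac{R^*}{K-1}\Big).$$

If $b$ leads by $\mu$, then $r_\eta(u)\le c_b+(K-1)e^{-\alpha\mu}$. Scaling and dominated convergence prove (a), and (5.1) proves (b).

For (c), suppose a $[0,1]$-valued loss has constant $C$. Take $u,u'$ with regrets tending to zero for $\eta=e_1,e_2$, respectively. They eventually predict $1$ and $2$. Since $r_{e_1}-r_{e_2}=L_2-L_1$,

$$\frac{2(K-1)}C\le\operatorname{reg}_{e_1}(u')+\operatorname{reg}_{e_2}(u)\le2+o(1).\qquad∎$$

Theorem 5.2 allows arbitrary label noise. The next result shows that earlier families of losses fail in restricted models even without noise. Call a loss *calibrated* if, for each $\eta$, every score of sufficiently small regret predicts a mode of $\eta$.

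**Proposition 5.3.** Let $K\ge3$ and $\zeta>0$. Suppose that $L$ is either

(a) non-negative, convex, Lipschitz and calibrated, with any rule for decoding scores; or

(b) CE multiplied by a regular weight with $w_j\ge\epsilon>0$.

There is a finitely supported, linearly separable distribution with the following property. Every linear $g$ whose complementary risk is sufficiently close to the infimum over linear maps has error at least $1-1/K-\zeta$.

A loss that is not calibrated already fails on a one-point distribution. Hence no non-negative convex Lipschitz loss satisfies Theorem 5.2(a), with any constant. The proof of the proposition is in Appendix C.

## 6 Conclusion

We showed that weighting an order-preserving loss can change its regret transfer from square-root to linear. For power weights we found the two transition points and the optimal constant, asymptotically in the number of classes. A normalized weight gives an asymptotically optimal linear bound without identifiability. The transfer results also hold for a uniformly drawn set of complementary labels of fixed size, since averaging the loss over that set leaves $\bar R$ unchanged.

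## A Proof of Theorem 4.2

Asymptotic estimates are for fixed $\xi$, uniformly in $\eta$ and in the stated range of $q$. Let coordinate $1$ be a top coordinate, and put

$$M=\sum_js_j^q,\qquad F=\sum_jL_j,\qquad \Gamma=q(1-q)\ell_1+1-2q.$$

The sequences $s_j^q$ and $\ell_j$ are similarly ordered. Chebyshev's sum inequality and Jensen's inequality give

$$F\ge\frac MK\sum_j\ell_j\ge M\lambda,\tag{A.1}$$

and the last inequality is strict unless all scores agree.

Also $\ell_j=\ln s_j+\ln\sum_is_i^{-1}\ge\ln s_j+2\lambda$. Hence, if $q=1-\theta/\lambda$ and $s_j=K^{-z}$,

$$L_j\ge\lambda s_je^{\theta z}(2-z).\tag{A.2}$$

We will combine this with $2-z\ge2^{1-z}$ for $0\le z\le1$.

### A.1 The Linear Regime

By Theorem 3.1(iii), it suffices to exclude a minimizer with $u_1=u_2=\max u$. Suppose there is one, and write $\ell_1=\lambda+B$ with $B\ge0$. Since $Q\ge0$, (4.1) and (4.2) imply

$$\Gamma\le4e^{-B}.\tag{A.3}$$

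At the competitor $te_1$, $t\ge0$, we have $L_1\le t+\lambda$ and $L_j\le e^{-qt}\lambda$ for $j>1$. Taking $t=q^{-1}\ln(qK\lambda)$ gives

$$r_\eta(u)\le S:=\lambda+\frac{1+\ln(qK\lambda)}q.\tag{A.4}$$

On the other hand, $\sum_je^{u_1-u_j}=Ke^B$. Jensen's inequality gives $\sum_j(s_j/s_1)^p\ge Ke^{-pB}$ for $p>0$. Therefore

$$s_1\le e^B/K,\qquad M\ge K^{1-q}e^{-qB},\qquad r_\eta(u)\ge F-L_1,\tag{A.5}$$

where the last inequality uses $L_1=\max_jL_j$.

**Case 1: $q\le1-4/\lambda$.** The concave function $q(1-q)\lambda+1-2q$ is at least $1$ at both ends of $[0,1-4/\lambda]$. Thus $\Gamma\ge1$, and (A.3) gives $e^B\le4$. Now (A.1), (A.4) and (A.5) imply

$$K^{1-q}4^{-q}\lambda\le2\lambda+\ln4+\frac{1+\ln(qK\lambda)}q.\tag{A.6}$$

This fails for large $K$ in each of three ranges.

- If $q\le\lambda^{-2}$, the left side is $(1-o(1))K\lambda$. Since $(1+\ln x)/x$ decreases on $[1,\infty)$, the right side is at most $O(\lambda)+\frac{1+\ln(1+\xi)}{1+\xi}K\lambda$.
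- If $\lambda^{-2}\le q\le1/2$, the left side is at least $\sqrt K\lambda/2$ and the right side is $O(\lambda^3)$.
- If $1/2\le q\le1-4/\lambda$, the left side is at least $e^4\lambda/4>13\lambda$ and the right side is at most $(4+o(1))\lambda$.

For $q=1/4$ and any $K\ge24$, we again have $\Gamma\ge3\lambda/16+1/2\ge1$, so (A.6) applies. Its left side exceeds $7.6\lambda$. Its right side is less than $6\lambda+4\ln\lambda<7.5\lambda$. This proves the last assertion of the theorem.

**Case 2: $q=1-\theta/\lambda$ with $\ln2+\xi\le\theta\le4$.** Here $S=(2+o(1))\lambda$. If $B\ge\lambda/2$, then $\Gamma\ge\frac32q\ln2-1>0.03$ for large $K$, contradicting (A.3). Thus $B<\lambda/2$, which gives $s_1\le K^{-1/2}$ and $L_1=o(1)$.

By (A.2), every coordinate with $1/2\le z\le1+\lambda^{-1/2}$ satisfies $L_j\ge2e^{\xi/2}\lambda s_j$ for large $K$. The remaining coordinates have total softmax mass at most $e^{-\sqrt\lambda}$. Consequently $r_\eta(u)\ge(2e^{\xi/2}-o(1))\lambda>S$, a contradiction.

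### A.2 The Square-Root Regime

Theorem 3.1(ii) gives exponent $1/2$. We verify the hypotheses of Theorem 3.1(iv).

For uniform $\eta$, the risk is a positive multiple of $F$, and $F(0)=K^{1-q}\lambda$. By symmetry, its gradient vanishes at $0$ and its Hessian on $\mathbf 1^\perp$ is a multiple of the identity. By (4.1), this multiple has the sign of $1+2q-q(1-q)\lambda$. It is positive because $q(1-q)\lambda<1$ in both ranges.

It remains to show that $0$ is the only minimizer up to shifts. For $q=0$ or $q\ge1$, this follows from (A.1) and $M\ge K^{1-q}$. Let $0<q<1$. A minimizer exists by coercivity. Suppose it is not constant.

**Shape of the minimizer.** We reduce to two score levels, as is done for the mean-field Potts model (Ellis and Wang, 1990). Put $Z=\ln\sum_is_i^{-1}$, so that $F=\sum_js_j^q(\ln s_j+Z)$. Stationarity on the simplex says that $h(s_j)$ is independent of $j$, where

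$$h(x)=x^{q-1}\big(q(\ln x+Z)+1\big)-Me^{-Z}x^{-2}$$

and $M,Z$ are held at their values at the minimizer. The function

$$x^{2-q}h'(x)=2Me^{-Z}x^{-1-q}-\big[q(1-q)(\ln x+Z)+1-2q\big]$$

is strictly decreasing. By Rolle's theorem, the $s_j$ take exactly two values and $h'(s_1)<0$. The latter inequality reads $2M\sigma_1<s_1^q\Gamma$.

A tie at the top would now make $Q<0$ in (4.1). So $u=te_1$ up to a shift, with $t>0$. Since $M\ge Ke^{-qt}s_1^q$ and $\sigma_1\ge e^{-t}/K$,

$$2e^{-2t}<\Gamma\le q(1-q)(\lambda+t)+1-2q.\tag{A.7}$$

**Large $q$.** Write $q=1-\theta/\lambda$ with $0<\theta\le\ln2-\xi$. Since $1/\ln2>1.44$, (A.7) forces $t\ge0.4\lambda$ for large $K$. Hence $s_1=K^{-z}$ with $z\le2/3$. By (A.2),

$$L_1\ge s_1F(0)e^{(\ln2-\theta)(1-z)}\ge s_1F(0)(1+\xi/3).$$

The other coordinates contribute at least

$$(K-1)^{1-q}(1-s_1)^q\ln(K-1)\ge(1-s_1)F(0)(1-O(1/K)).$$

As $s_1\ge K^{-2/3}$, the sum exceeds $F(0)$, a contradiction.

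**Small $q$.** Suppose $qK\lambda\le1-\xi$. We have $\ell_1=t+\ell_2$ and $\ell_2=\ln(K-1+e^{-t})\le\lambda$, with

$$K\ell_2\ge K\lambda-\frac K{K-1}(1-e^{-t}).$$

Using $s_1\ge1/K$ and $e^{-qt}\ge1-qt$, we obtain

$$K^qF(u)\ge\ell_1+(K-1)e^{-qt}\ell_2\ge K\lambda+\xi t-2.$$

Minimality gives $t\le2/\xi$. The right side of (A.7) is then at most $1+o(1)$, so $t\ge1/4$. Finally, $s_j\ge1/(K+e^t)$ for every $j$, and therefore

$$K^qF(u)\ge(1-qe^t/K)(t+K\ell_2)\ge K\lambda+t-1+e^{-t}-O_\xi(1/K)>K\lambda.$$

This contradicts minimality and completes the proof. ∎

## B Proof of Theorem 4.3

We first compute the transfer constant of the loss $s_j^q$, and then compare $L_j$ with $\Lambda s_j^q$. As before, $M=\sum_js_j^q$.

**Lemma B.1.** Let $s$ be a probability vector with mode $a$, and let $b$ be a mode of $\eta$. Put $G=\sum_jc_js_j^q-c_b$. Then

$$G\ge\tfrac12(M-1)\ge0,\qquad G\ge\kappa_q(\eta_b-\eta_a).$$

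Let $k$ attain the minimum defining $\kappa_q$. The last inequality is an equality when $s$ is uniform on a $k$-set $A\ni a$ and $\eta$ is uniform on $A\setminus\{a\}$.

*Proof.* The inequalities are affine in $\eta$, and $\eta$ is a mixture of uniform distributions on its upper level sets. So assume that $\eta$ is uniform on an $m$-set $B\ni b$. Then

$$mG=(m-1)(M-1)+\sum_{j\notin B}s_j^q.\tag{B.1}$$

The first claim follows for $m\ge2$. For $m=1$, we have $G=M-s_b^q\ge M-1$.

For the second claim, we may assume $a\notin B$, and must show $mG\ge\kappa_q$. The right side of (B.1) is concave in $s$. So we may also take $s$ uniform on a set of some size $k$ containing $a$. Then

$$mG\ge(m-1)(k^{1-q}-1)+\max(1,k-m)\,k^{-q}.$$

For $k=1$, this equals $1$. For $k\ge2$, it is affine in $m$ on $[1,k-1]$ and increases afterwards. At $m=1$ it is $(k-1)k^{-q}\ge2^{-q}\ge\kappa_q$. At $m=k-1$ it is the $k$-th term in the definition of $\kappa_q$. Substitution in (B.1) gives the equality case. ∎

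**Lemma B.2.** For each loss in Table 1, the following hold uniformly as $K\to\infty$.

(a) For a set $A$ of fixed size $k$, there is a score vector whose top coordinates are exactly $A$, with $L_j\le(k^{-q}+o(1))\Lambda$ on $A$ and $\sum_{j\notin A}L_j=o(\Lambda)$.

(b) If $M>\lambda^2$, then $r_\eta(u)\ge3\Lambda$.

(c) If $M\le\lambda^2$ and $s_j\ge e^{-\sqrt\lambda}$, then $\ell_j\ge(1-o(1))\Lambda$.

*Proof.* (a) Take $u=\lambda\mathbf 1+t\mathbf 1_A$ with $t=(\lambda+\ln\lambda)/q$. The weights are at most $k^{-q}$ on $A$ and sum to at most $1/\lambda$ off $A$. The CE, focal and OvA losses are at most $t+\lambda+1$. The pairwise loss is at most $K(t+\ln2)$, and GCE is at most $1$. Each bound is $(1+o(1))\Lambda$.

(b) Each of the top $\lfloor K/2\rfloor$ scores is at least as large as $K/2$ other scores. For these coordinates, $\sigma_j\le2/K$ and the pairwise loss is at least $(K/2)\ln2$. OvA always dominates CE. Thus $\ell_j\ge c_0\Lambda/\lambda$ in all cases, for a constant $c_0>0$.

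These coordinates have total weight at least $M/3$, and all but at most one have $c_j\ge1/2$. Hence $r_\eta(u)\ge\frac12(M/3-1)c_0\Lambda/\lambda\ge3\Lambda$.

(c) All but $K/\lambda$ coordinates satisfy $s_i^q\le\lambda^3/K$. For each of them,

$$u_j-u_i\ge\frac{\lambda-3\ln\lambda}{q}-\sqrt\lambda=(1-o(1))\frac\lambda q.$$

This proves the claim for the pairwise loss and for CE, which equals $\ln\sum_ie^{u_j-u_i}$. OvA follows by domination. The focal and GCE cases follow because $\sigma_j\to0$. ∎

**Upper bound on $C_K$.** Lemma B.2(a) with $A=\{b\}$ gives $\inf r_\eta\le(c_b+o(1))\Lambda$. If $M>\lambda^2$, the regret is therefore at least $\Lambda\ge\kappa_q\Lambda\delta$.

Suppose $M\le\lambda^2$. The coordinates with $s_j<e^{-\sqrt\lambda}$ have total mass at most $\lambda^2e^{-(1-q)\sqrt\lambda}=o(1)$. Set them to zero and renormalize, obtaining $s'$ with the same mode $a$. Define $M'$ and $G'$ from $s'$ as in Lemma B.1. Lemma B.2(c) gives

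$$r_\eta(u)\ge(1-o(1))\Lambda(c_b+G').\tag{B.2}$$

Fix $\zeta>0$ so small that $(1-2\zeta)^q-(2\zeta)^q>\kappa_q$.

If $s'_a\ge1-\zeta$, then $s_a\ge1-2\zeta$ for large $K$. Inequality (3.1), which uses only symmetry, gives for $a\neq b$

$$\operatorname{reg}_\eta(u)\ge\delta(s_a^q-s_b^q)\ell_a\ge\kappa_q\Lambda\delta.$$

Otherwise $M'\ge(1-\zeta)^{q-1}>1$. By Lemma B.1, $G'$ is then bounded below by a positive constant, so it absorbs the additive error in (B.2):

$$\operatorname{reg}_\eta(u)\ge(1-o(1))\Lambda G'\ge(1-o(1))\kappa_q\Lambda\delta.$$

Thus $C_K\le(1+o(1))K/(\kappa_q\Lambda)$.

**Lower bound on $C_K$.** Lemma B.2(b) and (B.2) show that $\inf r_\eta\ge(c_b-o(1))\Lambda$. Choose $k$ attaining $\kappa_q$, and take $u$ from Lemma B.2(a). Let $a\in A$ be its prediction, and let $\eta$ be uniform on $A\setminus\{a\}$. Then $\delta=1/(k-1)$ is fixed, and the equality case of Lemma B.1 gives $\operatorname{reg}_\eta(u)\le(\kappa_q\delta+o(1))\Lambda$. This matches the upper bound. ∎

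## C Proof of Proposition 5.3

The construction uses points at two different scales, an idea from Long and Servedio (2010).

Let $z_y=e_y-\mathbf 1/K$, and take features $(z,x_0)\in\mathbf 1^\perp\times\mathbb R$. Fix a small $p>0$ and a positive probability vector $\pi$ that is close to uniform and has a unique mode. Let $0<t\le1$.

- With probability $p$, draw uniformly from the *anchors* $(z_y,0)$ and $(3z_y+2z_i,0)$, $i\ne y$, each labeled $y$.
- Otherwise draw $y\sim\pi$ and use the point $(tz_y,1)$.

The largest coordinate of $z$ always gives the label. For $g=Wz+x_0v$,

$$(K-1)\bar R(g)=p\,\Phi(W)+(1-p)\sum_y\pi_y\,r_{e_y}(v+tWz_y),$$

where $\Phi$ is the average of $r_{e_y}(Wz)$ over the anchors.

Let $V_0$ be the subspace of directions along which all $L_j$ are constant. In case (b), $V_0=\mathbb R\mathbf 1$. Projecting scores onto $V_0^\perp$ changes no loss or regret, so we do this when estimating them.

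We claim that $\Phi$ has bounded sublevel sets. For each $j$, the anchors with label different from $j$ positively span $\mathbf 1^\perp$. Indeed, they include every $z_y$ with $y\ne j$, and

$$\sum_{y\ne j}(3z_y+2z_j)=(2K-5)z_j.$$

In case (a), an unbounded sublevel set would contain a ray with direction $W\ne0$. Every term of $\Phi$ is non-negative, so each is bounded along this ray. Thus $Wz$ is a recession direction of $L_j$ for every anchor with label different from $j$. Recession directions form a convex cone, so $L_j$ is constant along the whole range of $W$. This holds for all $j$, which forces $W=0$, a contradiction. In case (b), the claim follows from $L_j\ge\epsilon\ell_j$ and the same argument for CE.

Consequently, $W$ is bounded independently of $t$ whenever $\bar R(g)\le\bar R(0)+1$. In case (b), $v$ is bounded too, because CE is Lipschitz and its conditional risk at $\pi$ is coercive on $\mathbf 1^\perp$. In both cases, replacing $v+tWz_y$ by $v$ changes each loss by $O(t)$.

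Now $\sum_y\pi_yr_{e_y}=r_\pi$. Keep $W$ fixed and compare $v$ with near-minimizers of $r_\pi$. For every $y$, this gives

$$\operatorname{reg}_\pi(v+tWz_y)\le O(t)+\frac{K-1}{1-p}\Big(\bar R(g)-\inf_{\text{linear}}\bar R\Big).$$

The loss is calibrated, by assumption in case (a) and by Theorem 3.1(ii) in case (b). For small $t$ and small excess risk, $g$ therefore predicts the mode of $\pi$ at every point $(tz_y,1)$. Its error is at least $(1-p)(1-\max\pi)$, which exceeds $1-1/K-\zeta$ for suitable $p$ and $\pi$. ∎

## D Limitations

The thresholds in Theorem 4.2 and the constant in Theorem 4.3 are asymptotic in $K$. They do not decide the transfer exponent in the ten-class experiments of Liu et al. (2023). The weighted risks are non-convex, and we do not analyze algorithms for minimizing them. All results assume uniformly generated complementary labels.
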